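# When Can a Deterministic Filter Track a Target That Watches Its Estimates?

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider causal estimation (filtering) of a sequence corrupted by a known discrete memoryless channel. The sequence is generated by an antagonist who sees the filter's past *estimates*, but not its observations. A deterministic filter can then use the channel noise as secret randomness, though every estimate gives part of the secret away. For channels of full row rank with no noiseless input, we find a single-letter formula for the limiting minimax regret relative to the symbol-by-symbol filters. The formula covers deterministic filters and filters with any given rate of private randomness. Under Hamming loss, on a binary channel with crossover probabilities $a,b>0$, $a+b<1$, deterministic filters attain vanishing regret *if and only if* $a=b$. For larger invertible channels satisfying a low-noise condition, symmetry is again necessary and sufficient. On the binary erasure channel, the condition is that the erasure probability be at most $2/3$. In these positive cases, a deterministic filter can compete with any given finite class $\mathcal G$, with regret $O(\sqrt{\ln(n|\mathcal G|)/n})$ at horizon $n$. Our filters depend on the horizon and are obtained by a probabilistic argument.**

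***Index Terms*—Compound sequential decisions, derandomization, entropy, individual sequence with feedback, universal filtering.**

## I. INTRODUCTION

In the compound decision problem of Robbins [1], an arbitrary sequence is observed through memoryless noise, and one tries to estimate it as well as the best symbol-by-symbol rule would. Samuel [2] achieved this causally with randomized schemes, and Van Ryzin [3] with deterministic ones. Randomized filters that compete with an arbitrary finite reference class were given in [4].

Feedback changes the role of randomization. Vardeman [5] defeated Van Ryzin's filter with a "well-informed antagonist," who chooses each noiseless symbol after seeing the past channel outputs. Weissman [6] proved that, on a binary symmetric channel (BSC) with crossover probability $\delta<1/2$, such an antagonist forces regret at least $\delta(1-\delta)$ on *every* deterministic filter. He also proved that a randomized filter can still compete with any finite class.

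The motivating application in [6] is a target evading a tracker. A target, however, can often see where the tracker is pointing without being able to read its sensors. This leads to the following question.

*Does a filter need randomization if the antagonist sees only its past estimates?*

We call such an antagonist a *watcher*. The question differs from the one about noisy feedback that closes [6], because the feedback link is now the filter itself. When the filter repeats its observation, the watcher learns that observation exactly. When it outputs a constant, the observation stays secret and can later serve as a coin. The filter must therefore decide at once how well to estimate and how much to conceal. It must do so without seeing the noiseless sequence, and hence without knowing what the watcher knows.

The answer is governed by a comparison of $H(\hat X|X)$, the entropy that the filter displays, with $H(Z|X)$, the entropy that the channel supplies. For channels of full row rank with no noiseless input, we prove the following.

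1. The limiting minimax regret relative to the symbol-by-symbol filters has a single-letter expression, for every loss function and every rate of private randomness.
2. For binary estimation under Hamming loss, this regret is zero for deterministic filters if and only if no Bayes rule, with ties broken at random, has $H(\hat X|X)>H(Z|X)$.
3. Under an explicit sufficient condition, a deterministic filter competes with any given finite class, with a bound within a factor $O(\sqrt{\ln n})$ of the randomized bound in [6].

The BSC meets the condition of item 3 with equality. Thus, on the very channel of the counterexamples in [5] and [6], randomization is unnecessary against a watcher. An arbitrarily small asymmetry makes a *linear* number of random bits necessary, and we find the exact rate needed to compete with the symbol-by-symbol filters.

Apart from [6], the closest work concerns repeated games with limited randomness. It is due to Neyman and Okada [7], Gossner and Vieille [8], Gossner and Tomala [9], and Valizadeh and Gohari [10]. Our converse uses their entropy accounting, and a tradeoff between present payoff and future secrecy already appears in [9]. In those models the opponent's actions are observed, and they do not control the source of randomness. Here the opponent steers the source and its actions are hidden. Steering can rule out deterministic extraction altogether, as Santha and Vazirani showed [11]. We do not extract bits. Instead we round a randomized filter one time step at a time, simultaneously for everything the watcher might have seen. This step borrows from approximate purification [12] and from Ahlswede's elimination technique [13]. One of the filters that we round is an exponential-weights form of Blackwell's approachability strategy [14], [15].

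Section II sets up the game and proves the converse. Section III states the main results. Section IV recalls two standard tools, Section V proves the rounding theorem, and Section VI applies it. Section VII lists open questions. The Appendix evaluates the formula.

## II. THE WATCHER

### A. The Game

Let $\mathcal X,\mathcal Z,\hat{\mathcal X}$ be finite alphabets, $\Pi(x,z)$ a channel matrix, and $\Lambda:\mathcal X\times\hat{\mathcal X}\to[0,1]$ a loss function. Entropies are in nats. We write $h$ for the binary entropy function and $H_x$ for the entropy of the row $\Pi(x,\cdot)$. A *rule* is a map $s:\mathcal Z\to\hat{\mathcal X}$, and $\mathcal S$ is the set of rules. A *mixed rule* is a distribution on $\mathcal S$.

Fix a horizon $n$. A *filter of seed rate* $\rho\ge0$ consists of a private seed $\Omega$, uniform on a set of at most $e^{n\rho}$ elements, and maps $s_t(\omega,z^{t-1})\in\mathcal S$. The case $\rho=0$ is that of a *deterministic* filter. The watcher knows the maps $s_t$ but is not told the seed. For $t=1,\dots,n$:

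- [Watcher:] Chooses $X_t$ from $X^{t-1}$, $\hat X^{t-1}$ and its own independent randomness.
- [Channel:] Draws $Z_t\sim\Pi(X_t,\cdot)$ with fresh noise.
- [Filter:] Outputs $\hat X_t=S_t(Z_t)$, where $S_t=s_t(\Omega,Z^{t-1})$.

Every watcher is a mixture of deterministic watchers, for which $X_t$ is a function of $\hat X^{t-1}$. We call an antagonist *well-informed* if it also sees $Z^{t-1}$.

The filter's loss is $L=\frac1n\sum_t\Lambda(X_t,\hat X_t)$. A *reference filter* $g$ applies to $Z_t$ a rule drawn afresh from a mixed rule $q_t^g(Z^{t-1})$. This covers the randomized filters of [6]. Its loss is denoted by $L_g$, and the watcher does not see its estimates. We identify $s\in\mathcal S$ with the symbol-by-symbol filter that always uses $s$, and define

$$r_n(\rho)=\inf_{\text{filters of seed rate }\rho}\ \sup_{\text{watchers}}\Big[EL-\min_{s\in\mathcal S}EL_s\Big].\tag{1}$$

### B. A Filter Cannot Display More Entropy Than It Receives

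A mixed rule $Q$ induces the channel

$$W_Q(\hat x|x)=\sum_{s,z}Q(s)\Pi(x,z)1_{\{s(z)=\hat x\}}.$$

Its *risk* and its *deficit* at input $x$ are

$$\ell(Q,x)=\sum_{\hat x}W_Q(\hat x|x)\Lambda(x,\hat x),\qquad d(Q,x)=H\big(W_Q(\cdot|x)\big)-H_x.$$

For mixed rules $q,Q$ and $\lambda\ge0$, put

$$D_{q,\lambda}(Q,x)=\ell(Q,x)-\ell(q,x)+\lambda\,[d(Q,x)-\rho],$$

and define

$$V(\rho)=\sup_{q,\ \lambda\ge0}\ \min_Q\ \max_x\ D_{q,\lambda}(Q,x).\tag{2}$$

One may view $\lambda$ as the price of a nat of secrecy. A nonrandomized rule has $d\le0$, so $V(\rho)\le1$. Taking $\lambda=0$ and a rule $q$ that is optimal for some fixed input shows that $V(\rho)\ge0$.

*Proposition 1:* For every channel, loss function, $\rho\ge0$ and $n$, we have $r_n(\rho)\ge V(\rho)$.

*Proof:* Fix a filter, $q$ and $\lambda$. We define a deterministic watcher by induction on $t$. Its first $t-1$ moves determine the conditional law $\bar Q_t$ of $S_t$ given $\hat X^{t-1}$. Let $X_t$ maximize $D_{q,\lambda}(\bar Q_t,\cdot)$.

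Given $\hat X^{t-1}$, the variables $S_t$ and $Z_t$ are independent, so $\hat X_t$ has law $W_{\bar Q_t}(\cdot|X_t)$. Also, $X_t$ is a function of $(\Omega,Z^{t-1})$, and $\hat X^n$ is a function of $(\Omega,Z^n)$. The chain rule gives

$$\sum_tEH\big(W_{\bar Q_t}(\cdot|X_t)\big)=H(\hat X^n)\le H(\Omega,Z^n)\le n\rho+\sum_tEH_{X_t}.$$

That is, $\sum_tE[d(\bar Q_t,X_t)-\rho]\le0$. Hence

$$
\begin{aligned}
EL-\min_sEL_s&\ge\frac1n\sum_tE[\ell(\bar Q_t,X_t)-\ell(q,X_t)]\\
&\ge\frac1n\sum_tED_{q,\lambda}(\bar Q_t,X_t)\ \ge\ \min_Q\max_xD_{q,\lambda}(Q,x).
\end{aligned}
$$

Take the supremum over $q$ and $\lambda$. □

## III. FILTERING AGAINST THE WATCHER

*Assumptions:* The following hold for the rest of the paper.

1. $\Pi$ has full row rank. As in [4], [6], we may then fix vectors $\theta(z)\in\mathbb R^{\mathcal X}$ such that
$$\sum_z\Pi(x,z)\,\theta(z)\cdot f=f(x)\quad\text{for all }x\in\mathcal X,\ f\in\mathbb R^{\mathcal X}.\tag{3}$$
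2. No input is noiseless, that is, $\gamma:=-\ln\max_{x,z}\Pi(x,z)>0$.

Our first result is that Proposition 1 describes the only obstacle.

*Theorem 1:* For every $\rho\ge0$ there is a constant $C$ such that, for all $n\ge2$,

$$V(\rho)\le r_n(\rho)\le V(\rho)+C\left(\frac{\ln n}{n}\right)^{1/3}.$$

We next ask when $V$ vanishes. For a prior $p$ on $\mathcal X$, let $\ell(Q,p)$ and $d(Q,p)$ denote averages under $p$. Thus $d(Q,p)=H(\hat X|X)-H(Z|X)$. Call $Q$ *Bayes for* $p$ if it minimizes $\ell(\cdot,p)$.

*Theorem 2:*

1. If $d(Q,p)\le\rho$ for every prior $p$ and every $Q$ that is Bayes for $p$, then $V(\rho)=0$.
2. Suppose that $V(\rho)=0$ and that $q$ is Bayes for $p$. Then some $Q$ with the same risks as $q$ on the support of $p$ has $d(Q,p)\le\rho$.
3. If $\hat{\mathcal X}=\{0,1\}$ and $\Lambda(x,0)\ne\Lambda(x,1)$ for all $x$, then the condition in item 1 is also necessary.

The third result concerns arbitrary reference classes.

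*Theorem 3:* Suppose that there are $\beta\ge0$ and a mixed rule $q^*$ with

$$\ln\sum_{\hat x}e^{-\beta\Lambda(x,\hat x)}+\beta\,\ell(q^*,x)\le H_x+\rho\quad\text{for all }x.\tag{4}$$

Then there is a constant $C$ with the following property. For every finite class $\mathcal G$ of reference filters, every $n$ and every $\varepsilon\in(0,1)$, some filter of seed rate $\rho$ satisfies, under all watchers,

$$\Pr\left(L-\min_{g\in\mathcal G}L_g>C\sqrt{\frac{\ln(2n|\mathcal G|/\varepsilon)}{n}}\right)\le\varepsilon.$$

In particular, $\varepsilon=1/n$ gives $E[L-\min_gL_g]=O(\sqrt{\ln(n|\mathcal G|)/n})$.

The following corollaries assume Hamming loss.

*Corollary 1 (Symmetry is necessary and sufficient):* Let $\mathcal X=\mathcal Z=\hat{\mathcal X}$. Let $\Pi$ be invertible with positive entries, and suppose that

$$\Pi(x,y)\Pi(y,z)<\Pi(y,y)\Pi(x,z)\quad\text{whenever }y\notin\{x,z\}.\tag{5}$$

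If the off-diagonal entries of $\Pi$ are all equal, then Theorem 3 applies with $\rho=0$. Otherwise $V(0)>0$, so every deterministic filter fails to compete with the symbol-by-symbol filters under some watcher.

*Corollary 2 (The rate of randomness):* Let all alphabets be binary, with $\Pi(0,1)=a$, $\Pi(1,0)=b$, $0<b\le a$ and $a+b<1$. Put $P=a/(1+a-b)$. Then $r_n(\rho)\to0$ if and only if

$$\rho\ge h(P)-(1-P)h(a)-Ph(b).\tag{6}$$

*Corollary 3 (A closed form):* Let $\mathcal X=\hat{\mathcal X}=\{0,1\}$ and $H_0=H_1=H$, with any finite output alphabet. Suppose that the minimax error $P=\min_Q\max_x\ell(Q,x)$ is positive. Then

$$\lim_nr_n(\rho)=(1-P)\max\left\{0,\ 1-\frac{H+\rho}{h(P)}\right\},\tag{7}$$

and Theorem 3 applies whenever this limit is zero. In particular, on the binary erasure channel with erasure probability $\delta\in(0,1)$, deterministic filters can compete with every finite class if $\delta\le2/3$. They cannot compete with the symbol-by-symbol class if $\delta>2/3$.

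*Remarks:*

- For binary channels, (5) says that $a+b<1$. In general, it holds if the square of the largest off-diagonal entry is less than the product of the smallest off-diagonal entry and the smallest diagonal entry.
- On the BSC, every Bayes rule satisfies $H(\hat X|X)\le h(\Pr(\hat X\ne X))\le h(\delta)$. A filter that estimates well is therefore automatically discreet enough. On an asymmetric channel, random tie-breaking can equalize the two error probabilities without changing their average, which raises $H(\hat X|X)$. Indeed $P=(1-P)a+Pb$, so the right side of (6) is a Jensen gap.
- Van Ryzin's deterministic filter competes with $\mathcal S$ on individual sequences for all these binary channels. Together with [6, Proposition 1], Corollary 1 thus places the watcher strictly between the individual sequence and the well-informed antagonist.

## IV. PREDICTION AND CONCENTRATION

We use the exponential-weights bound [15, Theorem 2.2] in the following rescaled form.

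*Lemma 1:* Let $g_1,\dots,g_T\in[-c,c]^K$ with $K\ge2$, and let $\eta=\sqrt{2\ln K/(Tc^2)}$. Define probability vectors by $u_i(j)\propto\exp(\eta\sum_{l<i}g_l(j))$. Then, for every $t\le T$ and every $j$,

$$\sum_{i\le t}g_i(j)\le\sum_{i\le t}u_i\cdot g_i+c\sqrt{2T\ln K}.$$

An *auxiliary filter* has unlimited randomness. At time $t$ it draws its rule afresh from a mixed rule $Q_t=Q_t(Z^{t-1})$. Run it against any well-informed antagonist. Given the past and $X_t$, we have $Z_t\sim\Pi(X_t,\cdot)$ and $\hat X_t\sim W_{Q_t}(\cdot|X_t)$. Therefore, if $f_t\in\mathbb R^{\mathcal X}$ is determined by $Z^{t-1}$, each of

$$
\begin{gathered}
\theta(Z_t)\cdot f_t-f_t(X_t),\qquad \Lambda(X_t,\hat X_t)-\ell(Q_t,X_t),\\
\ln\Pi(X_t,Z_t)+H_{X_t},\qquad \ln\frac{W_{Q_t}(\hat X_t|X_t)}{\Pi(X_t,Z_t)}+d(Q_t,X_t)
\end{gathered}\tag{8}
$$

is a martingale difference sequence. We will apply the maximal Hoeffding–Azuma inequality. For at most $n$ differences bounded by $c$, it says that with probability at least $1-\varepsilon$ all partial sums have absolute value at most $c\sqrt{2n\ln(2/\varepsilon)}$.

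## V. FROM RANDOMIZED FILTERS TO DETERMINISTIC ONES

A *history* is a triple $\xi_t=(x^t,z^t,\hat x^t)$ with $\prod_i\Pi(x_i,z_i)>0$. Its *view* is $v_t=(x^t,\hat x^t)$, the part known to the watcher. A *code* is a function on views of the form

$$R(v_t)=\sum_\alpha\nu(\alpha)\prod_{i\le t}R_{\alpha,i}(\hat x_i|x_i),$$

where $\nu$ is a distribution on a finite set and the $R_{\alpha,i}$ are channels. For any deterministic watcher, summing successively over $\hat x_t,\dots,\hat x_1$ gives

$$\sum_{v_t\text{ consistent with the watcher}}R(v_t)=1.\tag{9}$$

Let $N=\lfloor e^{n\rho}\rfloor$, so that $\ln N\ge n\rho-\ln2$. Define the *reserve* of a history by

$$J_t=\ln N-\sum_{i\le t}\ln\Pi(x_i,z_i)+\ln R(v_t).\tag{10}$$

This is the information in the seed and the noise, less the description length of the estimates. It does not depend on which filter produced the history, so it can be analyzed for an auxiliary filter. The next theorem shows that a logarithmic reserve is enough to dispense with that filter's randomness.

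*Theorem 4:* Fix a code, $\varepsilon\in(0,1)$, and an auxiliary filter for which $Q_1,\dots,Q_m$ are point masses. Put

$$\kappa=\ln(2|\mathcal X||\hat{\mathcal X}|),\qquad\tau=\ln(n^3\kappa/\varepsilon^2).$$

Let $\mathcal B$ be a set of length-$n$ histories that includes all those with $J_t<\tau$ for some $m\le t<n$. Suppose that the auxiliary filter has $\Pr(\mathcal B)\le\varepsilon$ under every well-informed antagonist. Then some filter of seed rate $\rho$ has $\Pr(\mathcal B)\le2\varepsilon$ under every watcher.

*Proof:* Set $\Phi_n=1_{\mathcal B}$. For a history $\xi$ of length $t-1$, define backwards in $t$

$$\psi_t(\xi,x,s)=\sum_z\Pi(x,z)\,\Phi_t\big(\xi,(x,z,s(z))\big),$$

$$\bar\psi_t(\xi,x)=\sum_sQ_t(z^{t-1})(s)\,\psi_t(\xi,x,s),\qquad\Phi_{t-1}(\xi)=\max_x\bar\psi_t(\xi,x).$$

These functions take values in $[0,1]$. The antagonist that always plays a maximizing $x$ is well-informed, so $\Phi_0\le\varepsilon$. If $t>m$ and $J_{t-1}(\xi)<\tau$, then every continuation of $\xi$ lies in $\mathcal B$, and so

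$$\psi_t(\xi,\cdot,\cdot)\equiv1.\tag{11}$$

We use a seed with $N$ values and choose the maps $s_t$ in increasing order of $t$. Suppose $s_1,\dots,s_{t-1}$ have been chosen. For $y=(\omega,z^{t-1})$ and a view $v=(x^{t-1},\hat x^{t-1})$, let

$$w(y,v)=\frac1N\prod_{i<t}\Pi(x_i,z_i)\,1_{\{s_i(\omega,z^{i-1})(z_i)=\hat x_i\}},\qquad w(v)=\sum_yw(y,v).$$

Under *every* deterministic watcher consistent with $v$, the probability of the pair $(y,v)$ is $w(y,v)$. It will therefore suffice to take a union bound over views, which are far fewer than watchers.

Draw $s_t(y)\sim Q_t(z^{t-1})$ independently for the different $y$. For each $v$ and $x$, consider

$$\Sigma(v,x)=\sum_{y:\,w(y,v)>0}w(y,v)\big[\psi_t(\xi,x,s_t(y))-\bar\psi_t(\xi,x)\big],$$

where $\xi$ is the history determined by $(y,v)$.

For $t\le m$ this sum is zero. For $t>m$ its terms are independent with mean zero, and the term indexed by $y$ lies in an interval of length $w(y,v)$. By (11), that term vanishes unless $J_{t-1}(\xi)\ge\tau$, in which case (10) gives

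$$w(y,v)=e^{-J_{t-1}(\xi)}R(v)\le e^{-\tau}R(v).$$

The squared interval lengths of the remaining terms thus sum to at most $e^{-\tau}R(v)w(v)$. By Hoeffding's inequality, the bound

$$\Sigma(v,x)\le\sqrt{n\kappa\,e^{-\tau}R(v)w(v)}=\frac\varepsilon n\sqrt{R(v)w(v)}\tag{12}$$

fails with probability at most $e^{-2n\kappa}$. There are fewer than $e^{n\kappa}$ pairs $(v,x)$, so some realization of $s_t$ satisfies (12) for all of them. Fix such a realization and continue to time $t+1$.

Run the resulting filter against a deterministic watcher, and let $x(v)$ be its move after the view $v$. With sums taken over the views consistent with this watcher,

$$E\Phi_t\le E\Phi_{t-1}+\sum_v\Sigma(v,x(v))\le E\Phi_{t-1}+\frac\varepsilon n\sum_v\sqrt{R(v)w(v)}\le E\Phi_{t-1}+\frac\varepsilon n.$$

The last step uses the Cauchy–Schwarz inequality, (9), and $\sum_vw(v)=1$. Hence $\Pr(\mathcal B)=E\Phi_n\le2\varepsilon$. Averaging extends the bound to randomized watchers. □

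## VI. THE COMPETING FILTERS

Both constructions follow the same plan.

- Output a fixed symbol $\hat x_0$ for the first $m$ rounds. The code gives this symbol probability one in those rounds, so they add at least $m\gamma$ to the reserve.
- Continue with an auxiliary filter that controls both its regret and its spending of the reserve.
- Apply Theorem 4.

Constants may depend on the alphabets, $\Pi$, $\theta$, $\rho$ and $\beta$, but not on $n$, $m$, $\varepsilon$, $\mathcal G$ or the antagonist. Sums over $i$ run from $m+1$ to $t$. If the chosen $m$ is at least $n$, the asserted bounds hold trivially for a suitable constant, so we assume $m<n$.

### A. Proof of Theorem 3

Put $\Delta=\sqrt{n\ln(2n|\mathcal G|/\varepsilon)}$. We may assume $\Delta\le n$. Add to $\mathcal G$ one more filter, which always uses $q^*$, and call the enlarged family $\mathcal G'$. From round $m+1$ on, apply Lemma 1 to the gains $-\theta(Z_t)\cdot\ell(q_t^g,\cdot)$, $g\in\mathcal G'$, and let

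$$Q_t=\sum_{g\in\mathcal G'}u_t(g)\,q_t^g.$$

This is the randomized filter of [4], [6] for the class $\mathcal G'$. Since risk is linear in the mixed rule, Lemma 1 gives

$$\sum_i\theta(Z_i)\cdot[\ell(Q_i,\cdot)-\ell(q_i^g,\cdot)]\le C\Delta\quad\text{for all }t,g.$$

Apply Hoeffding–Azuma to the first three kinds of differences in (8), with a union bound over $g$. Under any well-informed antagonist, with probability at least $1-\varepsilon/3$, we have for all $t\le n$ and $g\in\mathcal G'$

$$\sum_i[\Lambda(X_i,\hat X_i)-\ell(q_i^g,X_i)]\le C_1\Delta,\qquad\sum_i[\ln\Pi(X_i,Z_i)+H_{X_i}]\le C_1\Delta.\tag{13}$$

After round $m$, let the code use the channel $e^{-\beta\Lambda(x,\hat x)}/\zeta(x)$, where $\zeta(x)=\sum_{\hat x}e^{-\beta\Lambda(x,\hat x)}$. Using (13) for the added filter, and then (4), we get for $m\le t\le n$

$$
\begin{aligned}
J_t&\ge\ln N+m\gamma-\sum_i\big[\ln\Pi(X_i,Z_i)+\ln\zeta(X_i)+\beta\Lambda(X_i,\hat X_i)\big]\\
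&\ge\ln N+m\gamma+\sum_i\big[H_{X_i}-\ln\zeta(X_i)-\beta\ell(q^*,X_i)\big]-(1+\beta)C_1\Delta\\
&\ge m\gamma-\ln2-(1+\beta)C_1\Delta.
\end{aligned}
$$

The threshold $\tau$ of Theorem 4, with $\varepsilon/3$ in place of $\varepsilon$, is $O(\Delta^2/n)=O(\Delta)$. So for $m=\lceil C_2\Delta\rceil$ with $C_2$ large enough, (13) implies $J_t\ge\tau$ for all $t\ge m$.

Let $\mathcal B$ consist of the histories that violate (13) or have $J_t<\tau$ for some $m\le t<n$. Theorem 4 yields a filter of seed rate $\rho$ for which (13) holds with probability at least $1-2\varepsilon/3$ under every watcher.

In the game played by this filter, $nL_g-\sum_{t=1}^n\ell(q_t^g,X_t)$ is a sum of martingale differences bounded by $1$. With probability at least $1-\varepsilon/3$, it is $O(\Delta)$ in absolute value for all $g\in\mathcal G$. The first $m$ rounds cost at most $m$. Hence $n(L-\min_gL_g)\le C\Delta$ with probability at least $1-\varepsilon$. □

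### B. Proof of Theorem 1

The lower bound is Proposition 1. For the upper bound we must track the deficit explicitly, since without (4) a small loss need not keep it small. Put

$$\Delta=n^{2/3}(\ln n)^{1/3},\qquad k=\lceil n^{1/3}(\ln n)^{2/3}\rceil.$$

Define $|\mathcal S|+1$ bounded functions

$$f_s(Q,x)=\ell(Q,x)-\ell(s,x)-V(\rho)\quad(s\in\mathcal S),\qquad f_*(Q,x)=d(Q,x)-\rho.$$

Let $u$ be a strictly positive distribution on $\mathcal S\cup\{*\}$. Apply (2) with $q(s)=u(s)/(1-u(*))$ and $\lambda=u(*)/(1-u(*))$. This gives a $Q$ with $\sum_ju(j)f_j(Q,x)\le0$ for all $x$.

Let $\mathcal Q_n$ be the set of mixed rules whose probabilities are multiples of $1/n$. Moving $Q$ to a nearest point of $\mathcal Q_n$ changes risks by $O(1/n)$ and entropies by $O(\ln n/n)$. So there is $Q[u]\in\mathcal Q_n$ with

$$\sum_ju(j)f_j(Q[u],x)\le C\,\frac{\ln n}{n}\quad\text{for all }x.\tag{14}$$

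Divide the rounds after $m$ into at most $T=\lceil n/k\rceil$ blocks of length $k$, the last possibly shorter. The gain of index $j$ in a block is the sum of $\theta(Z_t)\cdot f_j(Q_t,\cdot)$ over that block. At the start of each block, compute the weights $u$ of Lemma 1 from the earlier blocks, and use $Q_t=Q[u]$ throughout the block. Write $u_t$ for the weights in force at time $t$.

Block gains are $O(k)$, so the error term in Lemma 1 is $O(k\sqrt T)=O(\Delta)$. The lemma also applies when the current block is truncated. Thus, for all $t$ and $j$,

$$\sum_i\theta(Z_i)\cdot\Big[f_j(Q_i,\cdot)-\sum_{j'}u_i(j')f_{j'}(Q_i,\cdot)\Big]\le C\Delta.\tag{15}$$

For $Q\in\mathcal Q_n$, the nonzero entries of $W_Q$ are at least a constant times $1/n$. The last differences in (8) are therefore $O(\ln n)$. Note also that $\sqrt n(\ln n)^{3/2}=O(\Delta)$. Combine (14), (15) and Hoeffding–Azuma. Under any well-informed antagonist, with probability at least $1-1/n$, we obtain for all $t\le n$ and $s\in\mathcal S$

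$$\sum_i\big[\Lambda(X_i,\hat X_i)-\ell(s,X_i)-V(\rho)\big]\le C_3\Delta,\tag{16}$$

$$\sum_i\ln\frac{W_{Q_i}(\hat X_i|X_i)}{\Pi(X_i,Z_i)}\ge-n\rho-C_3\Delta.\tag{17}$$

Here (16) comes from the index $j=s$, and (17) from $j=*$.

The rules $Q_i$ depend on the channel outputs, which a code cannot use. We therefore let the code be the uniform mixture, over all $(Q^{(1)},\dots,Q^{(T)})\in\mathcal Q_n^T$, of the products that use $W_{Q^{(l)}}$ in block $l$. One member of the mixture agrees with the rules actually played. Since $|\mathcal Q_n|\le(n+1)^{|\mathcal S|}$,

$$\ln R(v_t)\ge\sum_i\ln W_{Q_i}(\hat X_i|X_i)-T|\mathcal S|\ln(n+1),$$

and the last term is $O(\Delta)$. By (10) and (17), $J_t\ge m\gamma-C_4\Delta$ for all $t\ge m$. With $m=\lceil C_5\Delta\rceil$ and $C_5$ large enough, this exceeds the threshold $\tau=O(\ln n)$ of Theorem 4 for $\varepsilon=1/n$.

Let $\mathcal B$ consist of the histories that violate (16) or have $J_t<\tau$ for some $m\le t<n$. Theorem 4 gives a filter of seed rate $\rho$ that satisfies (16) with probability at least $1-2/n$ under every watcher. Since $nEL_s=\sum_{t=1}^nE\ell(s,X_t)$ and $V(\rho)\ge0$,

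$$EL-EL_s\le V(\rho)+\frac{m+C_3\Delta+2}{n}\quad\text{for all }s\in\mathcal S.\qquad\square$$

## VII. CONCLUSION

Against an antagonist who sees only the estimates, channel noise can replace private randomness, but the supply is limited. We have determined what it buys relative to the symbol-by-symbol filters. The BSC supplies just enough, even for competing with arbitrary finite classes, whereas the asymmetric binary channels near it do not.

Several questions remain. Condition (4) is only shown to be sufficient, and we do not know in general whether $V(0)=0$ permits deterministic competition with every finite class. The difficulty is that a reference filter's advice may itself depend on secret observations, so following it can leak information. We also do not know whether the exponent $1/3$ in Theorem 1, or the factor $\sqrt{\ln n}$ in Theorem 3, can be improved. Finally, Theorem 4 produces tables of exponential size, and an efficient construction would be of interest.

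## APPENDIX

### A. Proof of Theorem 2

For item 1, fix $q$ and $\lambda$. To each pair $(p,Q)$ assign the set of pairs $(p',Q')$ such that $p'$ maximizes $\sum_xp'(x)D_{q,\lambda}(Q,x)$ and $Q'$ is Bayes for $p$. This correspondence has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $(p,Q)$. At that point,

$$\max_xD_{q,\lambda}(Q,x)=\ell(Q,p)-\ell(q,p)+\lambda[d(Q,p)-\rho]\le0.$$

Hence $V(\rho)=0$.

For item 2, choose for each $\lambda>0$ a mixed rule $Q_\lambda$ with $D_{q,\lambda}(Q_\lambda,x)\le0$ for all $x$. Averaging under $p$ and using that $q$ is Bayes gives $d(Q_\lambda,p)\le\rho$. Let $Q$ be a limit point of $Q_\lambda$ as $\lambda\downarrow0$. Since $d$ is bounded and continuous, $d(Q,p)\le\rho$ and $\ell(Q,x)\le\ell(q,x)$ for all $x$. As $q$ is Bayes, the latter inequalities are equalities on the support of $p$.

Under the hypothesis of item 3, the risk $\ell(Q,x)$ determines $W_Q(\cdot|x)$. The rule $Q$ of item 2 then has $d(Q,p)=d(q,p)$, which proves necessity. □

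### B. Proof of Corollary 1

Suppose the off-diagonal entries are equal. By (5) with $x=z$, they are smaller than the diagonal entries. So $\Pi(x,z)=e^{-\beta\Lambda(x,z)}/\zeta$ for some $\beta>0$ and a normalizing constant $\zeta$. With $q^*$ the identity rule, $H_x=\ln\zeta+\beta\ell(q^*,x)$. Thus (4) holds with equality at $\rho=0$.

Conversely, suppose $V(0)=0$, and fix $z\ne z'$. Let $\mu(z)=\mu(z')=1$, and let the other coordinates of $\mu\in\mathbb R^{\mathcal X}$ be arbitrary in $(1-\eta,1)$, where $\eta>0$ is small. Take the prior

$$p(x)\propto\mu(x)/\Pi(x,z).$$

Given the output $z$, the posterior is proportional to $\mu$, so its modes are exactly $z$ and $z'$. Given an output $y\ne z$, the posterior is proportional to $\mu(x)\Pi(x,y)/\Pi(x,z)$. By (5), its unique mode is $y$ when $\eta$ is small.

The Bayes mixed rules for $p$ are therefore the rules $q_\alpha$, $0\le\alpha\le1$, that repeat the observation except that $z$ is changed to $z'$ with probability $\alpha$. The risk $\ell(q_\alpha,z)=1-(1-\alpha)\Pi(z,z)$ determines $\alpha$. Item 2 of Theorem 2 thus gives $d(q_\alpha,p)\le0$ for every $\alpha$.

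Now $d(q_0,p)=0$, and direct differentiation gives

$$\frac{\partial}{\partial\alpha}d(q_\alpha,p)\Big|_{\alpha=0}=\sum_xp(x)\Pi(x,z)\ln\frac{\Pi(x,z)}{\Pi(x,z')}.\tag{18}$$

Hence $\sum_x\mu(x)\ln[\Pi(x,z)/\Pi(x,z')]\le0$. Exchanging $z$ and $z'$, with the same $\mu$, gives the opposite inequality. So this sum vanishes for all admissible $\mu$, which forces

$$\Pi(x,z)=\Pi(x,z')\ \text{ for }x\notin\{z,z'\},\qquad\frac{\Pi(z,z')}{\Pi(z,z)}=\frac{\Pi(z',z)}{\Pi(z',z')}.$$

Since $z,z'$ were arbitrary, each row is constant off the diagonal, and the ratio of off-diagonal to diagonal entries is the same in all rows. The rows sum to one, so all off-diagonal entries are equal. □

### C. Proof of Corollary 2

By Theorems 1 and 2, it suffices to show that the right side of (6) is the largest value of $d(Q,p)$ with $Q$ Bayes for $p$. That right side is nonnegative by Jensen's inequality. Nonrandomized rules have $d\le0$, so only the two priors that produce a tie need attention.

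The tie at output $1$ occurs at $p(1)=P$. The Bayes rules are then the mixtures of the identity and the constant $0$, and all have error probability $P$. By concavity, $H(\hat X|X)\le h(P)$, with equality if $\ell(Q,0)=\ell(Q,1)$. Such a mixture exists, because $\ell(Q,0)-\ell(Q,1)$ runs from $a-b\ge0$ to $-1$. The maximum of $d(Q,p)$ at this prior is therefore the right side of (6).

At the tie at output $0$, the Bayes rules are the $q_\alpha$ above with $z=0$ and $z'=1$. The function $\alpha\mapsto d(q_\alpha,p)$ is concave and vanishes at $0$. By (18), its slope there is a positive multiple of $\ln\frac{1-a}{a}-\ln\frac{1-b}{b}\le0$. So the function is nowhere positive. □

### D. Proof of Corollary 3

Let $q^*$ be a minimax mixed rule. A fair guess shows that $P\le1/2$, so $\beta=\ln\frac{1-P}{P}\ge0$. Put $H'=H+\rho$ and

$$\varphi(\lambda)=\min\{\lambda(h(P)-H'),\ 1-P-\lambda H'\}.$$

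Writing $e=\ell(Q,x)$, we have

$$D_{q,\lambda}(Q,x)=e-\ell(q,x)+\lambda(h(e)-H').$$

Take $q=q^*$. Every $Q$ has an input $x$ with $e\in[P,1]$, and at that input $D_{q^*,\lambda}(Q,x)\ge e-P+\lambda(h(e)-H')$. This bound is concave in $e$, so it is smallest at an endpoint of $[P,1]$. Hence $\min_Q\max_xD_{q^*,\lambda}\ge\varphi(\lambda)$.

For the reverse bound, let $q$ be arbitrary, and choose $x$ with $\ell(q,x)\ge P$. The constant rule $1-x$ has $D_{q,\lambda}\le1-P-\lambda H'$ at both inputs. The mixed rule

$$Q=\frac{q+\lambda\beta q^*}{1+\lambda\beta}$$

has $D_{q,\lambda}\le\lambda(h(P)-H')$ at both inputs, by the tangent inequality $h(e)\le h(P)+\beta(e-P)$ and the bound $\ell(q^*,\cdot)\le P$.

Thus $V(\rho)=\sup_{\lambda\ge0}\varphi(\lambda)$. This is zero if $h(P)\le H'$. Otherwise the supremum is attained at $\lambda=(1-P)/h(P)$. With Theorem 1, this gives (7).

For these $\beta$ and $q^*$, the left side of (4) is at most $-\ln(1-P)+\beta P=h(P)$. So Theorem 3 applies whenever $h(P)\le H'$.

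For the erasure channel, $P=\delta/2$ and $H=h(\delta)$. The inequality $h(\delta/2)\le h(\delta)$ holds exactly when $\delta\le1-\delta/2$, that is, when $\delta\le2/3$. □
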